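\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pinit}{p_{\mathrm{init}}}

\begin{document}

\title{A Short Proof of Optimality against Markov Straightforward Bidding in Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a clock auction of identical items in which one bidder faces straightforward competitors of unknown valuations. Zeroual, Akian, Bechler, Chardy and Gaubert showed that, if the competitors' total demand is a Markov chain, the optimal value depends only on the round, the bidder's last bid and the last demand. After resolving an ambiguity in the terminal condition, we prove this theorem by one substitution: the solution of the reduced Bellman equation also solves the equation on full histories, which has only one solution. The principle is classical, and it removes the need for a theorem on sufficient statistics. We also give a two-round example in which the expected gain of the resulting strategy falls when a competitor bids below their straightforward demand.
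\end{abstract}
\maketitle

\section{Introduction}
\subsection{Context}

Radio spectrum is often sold by clock auctions, in which a price rises until demand no longer exceeds supply. A common model of behavior in these auctions is \emph{straightforward bidding} (SB), studied by Milgrom~\cite{milgrom}: a bidder asks for the quantity that is best at the current price. A company that knows the valuations of its SB competitors can do no better than to repeat one well-chosen bid. This remains true with several categories of items, under a substitutes condition~\cite{multi}.

When only the law of these valuations is known, the company learns from each round, and its best bid may depend on the whole history. Motivated by the French 5G auction, Zeroual, Akian, Bechler, Chardy and Gaubert~\cite{conf,source} modeled this problem as a Partially Observable Markov Decision Process (POMDP). Their main theorem~\cite[Theorem~15]{source} states that the history can be replaced by the last observation when the competitors' total demand is a Markov chain.

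Their proof shows that the information vector is a controlled Markov chain, computes the law of the next observation given this vector and the control, and checks that the reward depends only on the observation. It then leaves the equality of the two values to the theory of sufficient statistics~\cite{bertsekas}. The shortest proof we know of this last step is the backward induction of Subramanian, Sinha, Seraj and Mahajan~\cite[Theorem~5]{ais}, which compares two action-value functions under two axioms on the statistic. It parallels the textbook argument for Markov decision processes~\cite[Theorem~4.4.2]{puterman}. Discounted analogues are proved by Hutter~\cite[Theorem~2]{hutter} by a contraction estimate, and by Zhang, Chen, Imani and Lan~\cite{zhang} by lifting the reduced solution and invoking uniqueness.

\subsection{Contribution}

We prove the main theorem of~\cite{source}, under its Markov assumption alone, by substituting one Bellman equation into the other (Theorem~\ref{main}). Since SB competitors ignore the player's bids, the coefficients of both equations are conditional probabilities of the demand only. The Markov assumption says exactly that these coefficients are equal. The controlled chain of information vectors, the transition law of the observations and the general theorem on sufficient statistics can therefore all be dispensed with. No outside result is used.

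We claim a shorter proof, and no new principle. Lifting a solution and invoking uniqueness is the classical device recalled above, and uniqueness is itself an instance of backward induction. Specializing the general argument to this auction and discarding what is not needed leads to the same computation.

Section~\ref{auction} recalls the auction, and Section~\ref{model} the Bellman equation on histories. Section~\ref{bellman} contains the proof, together with the reading of the terminal condition that the theorem requires. Section~\ref{guarantees} explains why we do not also reprove the robustness result~\cite[Theorem~27]{source}: it admits a counterexample.

\section{Clock auction}\label{auction}
\subsection{Auction mechanism}

There are $m$ identical items and $n$ bidders. The unit price in round $t\geq0$ is $p_t=\pinit+t\Delta P$, where $\pinit\geq 0$ and $\Delta P>0$. In each round, the bidders simultaneously announce quantities, none larger than their own previous one. If the total is at most $m$, the auction \emph{clears}, and everyone buys the announced quantity at price $p_t$. Otherwise the total is published and the next round begins.

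One bidder, the \emph{player}, has a concave non-decreasing valuation $v:\{0,\dots,m\}\to\mathbb{R}_+$ with $v(0)=0$, and gains $v(k)-kp$ from buying $k$ items at price $p$. The player's first bid is at most a given $k_0\leq m$. In~\cite{source}, $k_0$ maximizes $v(k)-k\pinit$, but we do not need this.

\subsection{Straightforward bidding}

The other bidders play SB and are merged into one \emph{opponent}, with random marginal values $Z_1\geq\dots\geq Z_{(n-1)m}\geq0$ of known law. These values are drawn once, before the auction. The opponent's demand in round $t$ is
\[
D_t=\#\{j: Z_j>p_t\}.
\]
It takes finitely many values and is not influenced by the player's bids.

Let $R$ be the first round with $p_R\geq v(1)$. Concavity gives $v(k)\leq kv(1)$, so no purchase is profitable from round $R$ on. If the auction is still open then, the player withdraws and gains $0$.

\section{POMDP model}\label{model}

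\begin{definition}
An \emph{information vector} at time $t\in\{0,\dots,R\}$ is a list
\[
I=(u_0,d_0,\dots,u_{t-1},d_{t-1})
\]
of bids $k_0\geq u_0\geq\dots\geq u_{t-1}\geq 0$ and of demands such that the event $\{D_0=d_0,\dots,D_{t-1}=d_{t-1}\}$ has positive probability. Its \emph{last observation} is $o(I)=(t,u_{t-1},d_{t-1})$, or $(0,k_0,*)$ if $t=0$, where $*$ is a placeholder.

An observation $(t,k,d)$ is \emph{terminal} in two cases:
\begin{itemize}
\item[-] $t\geq1$ and $k+d\leq m$, with gain $g(t,k,d)=v(k)-kp_{t-1}$;
\item[-] $t=R$ and the first case does not apply, with gain $g(t,k,d)=0$.
\end{itemize}
We call $I$ terminal when $o(I)$ is. A \emph{strategy} assigns a bid $u\in\{0,\dots,k\}$ to each non-terminal $I$, where $o(I)=(t,k,d)$.
\end{definition}

These are the objects of~\cite{source}, without the prices and the repeated entries. Under any strategy, the bids are functions of the earlier demands. Conditioning on $I$ therefore amounts to conditioning on its demands:
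\[
\PP(e\mid I):=\PP(D_t=e\mid D_0=d_0,\dots,D_{t-1}=d_{t-1}).
\]
We write $(I,u,e)$ for $I$ extended by the bid $u$ and the demand $e$. Terms of probability zero are omitted from all sums.

The \emph{Bellman equation on histories}~\cite[Eq.~(2)]{source} reads, for $o(I)=(t,k,d)$,
\begin{equation}\label{full}
\psi(I)=
\begin{cases}
g(t,k,d)&\text{if $I$ is terminal,}\\[2pt]
\displaystyle\max_{u\leq k}\sum_e\PP(e\mid I)\,\psi(I,u,e)&\text{otherwise.}
\end{cases}
\end{equation}
It has exactly one solution, because it prescribes the values at time $R$ and determines those at time $t<R$ from those at time $t+1$.

The following standard fact~\cite[Chapter~4]{puterman} gives $\psi$ its meaning. The proof of Theorem~\ref{main} does not depend on it.

\begin{proposition}\label{value}
The largest expected gain from $I$ is $\psi(I)$. It is attained by any strategy that always bids a maximizer in~\eqref{full}.
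\end{proposition}

\begin{proof}
The expected gain $J$ of a strategy $\sigma$ equals $\psi$ at terminal vectors, and satisfies $J(I)=\sum_e\PP(e\mid I)\,J(I,\sigma(I),e)$ elsewhere. Backward induction gives $J\leq\psi$, with equality if $\sigma$ always bids a maximizer.
\end{proof}

\section{Bellman strategy}\label{bellman}

Set $P_0(e\mid *)=\PP(D_0=e)$. For $t\geq1$ and $\PP(D_{t-1}=d)>0$, set $P_t(e\mid d)=\PP(D_t=e\mid D_{t-1}=d)$. The \emph{reduced Bellman equation}~\cite[Theorem~15]{source} defines a function of the observations by
\begin{equation}\label{reduced}
\varphi(t,k,d)=
\begin{cases}
g(t,k,d)&\text{if $(t,k,d)$ is terminal,}\\[2pt]
\displaystyle\max_{u\leq k}\sum_e P_t(e\mid d)\,\varphi(t+1,u,e)&\text{otherwise.}
\end{cases}
\end{equation}
For $t\geq1$, only the terms $e\leq d$ contribute, since the demand never increases.

\begin{theorem}[{\cite[Theorem~15]{source}}]\label{main}
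Suppose that $(D_t)$ is a Markov chain, not necessarily time-homogeneous. Then $\psi(I)=\varphi(o(I))$ for every information vector $I$, at every time $t\in\{0,\dots,R\}$.
\end{theorem}

\begin{proof}
We check that $f=\varphi\circ o$ solves~\eqref{full}. If $I$ is terminal, then $f(I)=g(o(I))$. Otherwise, let $o(I)=(t,k,d)$. The Markov property says that $\PP(e\mid I)=P_t(e\mid d)$, so
\[
\max_{u\leq k}\sum_e\PP(e\mid I)\,f(I,u,e)
=\max_{u\leq k}\sum_e P_t(e\mid d)\,\varphi(t+1,u,e)=f(I).
\]
As~\eqref{full} has only one solution, $f=\psi$.
\end{proof}

\begin{definition}
The \emph{Bellman strategy} bids, at each non-terminal observation, the smallest maximizer in~\eqref{reduced}.
\end{definition}

\begin{corollary}
If $(D_t)$ is a Markov chain, the Bellman strategy is optimal among all strategies, from every information vector.
\end{corollary}

\begin{proof}
The sums in~\eqref{full} and~\eqref{reduced} agree for each $u$, so they have the same maximizers. Apply Proposition~\ref{value}.
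\end{proof}

\begin{remark}
The statement in~\cite{source} prescribes at time $R$ both the value $0$ and, if the auction has just cleared, the value $v(k)-kp_{R-1}$. These can differ. We give priority to the second, as~\cite[Proposition~21]{source} does. The other reading of $\varphi$ would make the theorem false: for $m=v(1)=\Delta P=1$, $\pinit=0$ and an opponent who demands nothing, we have $R=1$ and an optimal gain of $1$, whereas $\varphi$ would vanish. If the value $0$ is imposed at time $R$ on both $\psi$ and $\varphi$, the proof of Theorem~\ref{main} applies unchanged, since it allows any function $g$.
\end{remark}

\section{Guarantees}\label{guarantees}

The demand chain is \emph{stochastically monotone} if $d\mapsto\sum_{e\geq s}P_t(e\mid d)$ is non-decreasing for all $t\geq1$ and all $s$. Under this further assumption, Theorem~27 of~\cite{source} asserts that the expected gain of the Bellman strategy cannot fall when the opponent bids at most their SB demand. With the expectation taken over the opponent's valuation, as in the model above, this fails.

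\begin{proposition}
There is an auction with Markov, stochastically monotone SB demand, and an opponent's strategy that never exceeds this demand, against which the Bellman strategy has a strictly smaller expected gain than against SB.
\end{proposition}

\begin{proof}
Take $n=2$, $m=k_0=3$, $p_t=t$ and $v(k)=2k$, so that $R=2$. The opponent has four types:
\[
\begin{array}{c|cccc}
(Z_1,Z_2,Z_3)&(0,0,0)&(1,0,0)&(2,2,0)&(2,2,2)\\ \hline
\text{probability}&0.7&0.1&0.1&0.1\\
(D_0,D_1)&(0,0)&(1,0)&(2,2)&(3,3)
\end{array}
\]
and $D_t=0$ for $t\geq2$. Each demand is a non-decreasing function of the previous one, so the chain is Markov and stochastically monotone.

In round $0$, the bid $3$ yields at least $0.7\times6=4.2$ in expectation, and any smaller bid yields at most $4$. The Bellman strategy therefore bids $3$. In round $1$, it bids $3$ after the demand $1$, and $1$ after the demand $2$. Its gains against the four types are $6,3,1,0$, with mean $4.6$.

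Now let the third type bid $1$ in rounds $0$ and $1$, and $0$ afterwards, while the other types keep to SB. Against this type, the player bids $3$ twice, neither round clears, and the gain is $0$. The mean drops to $4.5$.
\end{proof}

The deviation works because it misleads the player. After it, the next SB demand no longer has law $P_t(\cdot\mid d)$ given the observed demand $d$, which the argument of~\cite{source} needs. The example does not address the special case in which the opponent also follows a Bellman strategy.

\section{Conclusion}

When the opponent's demand is a Markov chain, the Bellman equations on histories and on observations have the same coefficients and the same terminal values. This alone proves that their solutions agree and that the Bellman strategy is optimal. It remains to determine which departures from straightforward bidding leave that strategy's expected gain protected.

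\end{document}
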